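# Weighted ℓ₁-Algorithms for All Sparsest Points of Polyhedral Sets with Nearly Square Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo proved that a weighted ℓ₁-algorithm finds a sparsest point of $P=\{x: Ax=b,\ x\ge 0\}$ when $P$ is strictly regular. Under that hypothesis, ordinary ℓ₁-minimization succeeds too. We construct an algorithm that keeps this guarantee and also works in a range where no fixed weight does. Let $A$ be an $m\times n$ Gaussian matrix, let $d=n-m$, and suppose that $n\ge Kd$ for a large constant $K$. With probability close to one, and for all $b$ simultaneously, the algorithm lists every point of $P$ with at most $0.6n$ nonzero entries. It therefore finds all sparsest points whenever such a point exists. For any fixed $\alpha\in(0,1/2)$, the bound becomes $(1-\alpha)n$ when $n\ge Kd^{O(\log(1/\alpha))}$, with $K$ depending on $\alpha$. Without sign constraints and with $n\ge Kd$, the algorithm recovers all vectors with at most $0.3n$ nonzero entries, whereas ℓ₁-minimization stops at about $0.239n$. The number of weighted ℓ₁-problems solved is bounded independently of $m$, $n$ and $b$. The constants are large, and the new guarantees do not cover $m\ll n$.

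**Key words.** Polyhedral set, sparsest point, weighted ℓ₁-algorithm, uniform recovery, list decoding, Hermite polynomials

**AMS subject classifications:** 90C05, 90C26, 94A12, 68W20

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, put $d=n-m$, and suppose that

$$P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge 0\} \tag{1}$$

is nonempty. The sparsest points of $P$ are the solutions of

$$\min\{\|x\|_0:\ x\in P\}, \tag{2}$$

where $\|x\|_0$ counts nonzero entries. This problem is NP-hard. It includes the search for a sparsest solution of $Ax=b$ without sign constraints, through the matrix $[A,-A]$.

Weighted ℓ₁-methods replace (2) by linear programs $\min\{w^Tx:x\in P\}$ [1]. Zhao and Luo [22] compute $w$ by making the dual slack vector dense, and they ask for guarantees that allow several sparsest points. Their Theorem 4.2 is conditional on an identity satisfied by the output. Their Theorem 4.7 verifies this identity when $P$ is strictly regular. However, the hypotheses of that theorem already force the initial ℓ₁-problem to return a sparsest point (Lemma 2.1).

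For Gaussian matrices there are guarantees that hold for all right-hand sides at once. These rest on neighborliness [7], and they cannot reach sparsity $n/2$. Indeed, if $d\ge2$, every weight $w$ is orthogonal to some nonzero null vector of $A$. The positive and negative parts of this vector have the same image and the same cost, and one of them has at most $n/2$ nonzero entries. Without sign constraints, the uniform threshold of ℓ₁-minimization as $m/n\to1$ is $0.239\ldots n$ [8, 11]. Nonconvex ℓₚ-minimization approaches $n/2$ [11, 20], but those results do not give an efficient algorithm.

Can a small number of weighted ℓ₁-problems, with weights adapted to $b$, pass these limits and find every sparsest point? We show that they can when $A$ is Gaussian and $d$ is small compared with $n$. The following cases of Theorem 4.6 hold for all $b$ simultaneously, with any prescribed probability below one. The constant $K$ depends on that probability and, in the third row, on $\alpha$.

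| Constraints | Dimensions | Every feasible $x$ is found if |
|---|---|---|
| $Ax=b,\ x\ge0$ | $n\ge Kd$ | $\Vert x\Vert_0\le 0.6n$ |
| $Ax=b,\ x\ge0$ | $n\ge Kd^2\log(2d)$ | $\Vert x\Vert_0\le 0.84n$ |
| $Ax=b,\ x\ge0$ | $n\ge Kd^r\log(2d)$, $r=1+\lceil2\log(1/\alpha)\rceil$ | $\Vert x\Vert_0\le(1-\alpha)n$ |
| $Ax=b$ | $n\ge Kd$ | $\Vert x\Vert_0\le 0.3n$ |

All four follow from one deterministic result, Theorem 4.2, whose hypothesis concerns only the null space of $A$. The algorithm also returns a sparsest point of every strictly regular $P$, whatever the matrix. Section 5 shows that the first row includes sets with two sparsest points, and sets on which any prescribed weight fails.

Several earlier results go beyond ℓ₁-minimization in other settings. The reweighting analysis in [12] and the distribution-free results in [2, 5] require a random signal or a random support. Here the support and the amplitudes may be chosen after $A$ is seen. When the null space is a Reed–Solomon code, algebraic list decoding finds all solutions with more than $\sqrt{nd}$ zeros [9], but it does not apply to Gaussian matrices. List-decodable regression [10, 15] needs no sign constraints and tolerates corrupted covariates, but its guarantees require $n\ge d^{\mathrm{poly}(1/\alpha)}$. For (2), we reduce this exponent to $O(\log(1/\alpha))$. We know of no earlier polynomial-time uniform guarantee for Gaussian matrices that passes either $n/2$ or, without sign constraints, $0.239\ldots n$ when $n=O(d)$.

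We use several known ideas. Finding a direction from moments of the data on slices of the response goes back to sliced inverse regression [14], and iterative versions appear in [3, 4]. The closest technique is that of Diakonikolas, Ren and Zarifis [6]. They show that one-sided label errors leave a detectable Hermite moment of logarithmic degree when one learns halfspaces from independent samples. Weights with entries $0$ and $1$ are used in [21]. What we add are the explicit tests of Lemma 2.3, estimates that are uniform in $b$, and a reweighting rule that turns approximate directions into exact points in boundedly many rounds.

Section 2 introduces the tests, and Section 3 constructs the algorithm. Its performance is established in Section 4. Section 5 gives the examples.

## 2 Preliminary

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\mathcal E=\{x:Ax=b\}$. The letter $X$ denotes either $P$ (the *one-sided case*) or $\mathcal E$ (the *two-sided case*). The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. Its operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

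Fix $G\in\mathbb R^{n\times d}$ whose columns form a basis of $\ker A$, and let $g_j^T$ be its rows. For $x,x'\in\mathcal E$ with $x-x'=Gz$, put $\operatorname{dist}(x,x')=\|z\|_2$.

Let $He_l$ be the monic Hermite polynomial of degree $l$ for the weight $\varphi$. The Hermite tensor $\Psi_l(g)$ is the symmetric tensor satisfying

$$\langle\Psi_l(g),v^{\otimes l}\rangle=He_l(g^Tv)\qquad\text{whenever }\|v\|_2=1.$$

Thus $\Psi_1(g)=g$ and $\Psi_2(g)=gg^T-I$. In general, $\Psi_l(g)$ is a signed sum of tensor products of $g$ and $I$ with permuted indices, so $\|\Psi_l(g)\|_F\le C_l(\|g\|_2+\sqrt d)^l$. For standard Gaussian $g$, $l\ge1$ and any tensor $B$, orthogonality of Hermite polynomials gives

$$\mathbb E\Psi_l(g)=0,\qquad \mathbb E\langle B,\Psi_l(g)\rangle^2\le l!\,\|B\|_F^2. \tag{3}$$

We regard $\Psi_l(g)$ as a $d^{\lceil l/2\rceil}\times d^{\lfloor l/2\rfloor}$ matrix. For $T\subseteq[n]$, set

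$$H_l(T)=\frac1n\sum_{j\in T}\Psi_l(g_j).$$

### 2.2 Strict regularity

Let $x$ be a sparsest point of $P$, with support $J$ and complement $\bar J$. Then $A_J$ has full column rank [22, Lemma 2.1]. Define

$$\sigma^*(x)=\|A_{\bar J}^TA_J(A_J^TA_J)^{-1}\|_\infty .$$

The set $P$ is *strictly regular* if $\sigma^*(x)<1$ for some sparsest point $x$. The next lemma is essentially contained in [17] and [22, Theorem 2.2].

**Lemma 2.1.** *If $w>0$ and $\sigma^*(x)\max_jw_j<\min_jw_j$, then $x$ is the unique minimizer of $w^Tx'$ over $x'\in P$.*

*Proof.* Let $x+h\in P$ with $h\ne0$. Then $h_{\bar J}\ge0$ and $h_J=-(A_J^TA_J)^{-1}A_J^TA_{\bar J}h_{\bar J}$. Hence $h_{\bar J}\ne0$ and $\|h_J\|_1\le\sigma^*(x)\|h_{\bar J}\|_1$. It follows that

$$w^Th\ge\big(\min_jw_j-\sigma^*(x)\max_jw_j\big)\|h_{\bar J}\|_1>0.\qquad\square$$

Theorem 4.7 of [22] assumes this inequality for its initial weight. In particular, the all-ones weight solves (2) for every strictly regular $P$.

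### 2.3 Polynomial tests for sparsity

Suppose that $x=x^*+u$, where $x^*$ is sparse and $u\in\ker A$ has approximately normal entries. Then $x_j=u_j$ on the zeros of $x^*$. If $x^*\ge0$, we also have $x_j\ge u_j$ everywhere. A test shows that these relations distort some low moment of $u$ on a slice of the known vector $x$.

**Definition 2.2.** Let $0<\alpha<1$. An *$\alpha$-test of degree $L$* consists of:

- disjoint intervals $I_1,\dots,I_p$;
- polynomials $q_1,\dots,q_p$ of degree at most $L$ with $\mathbb Eq_i(Z)=0$;
- a number $\nu\in(0,1/2]$;
- a function $f$, continuous outside a finite set, with $|f(t)|\le C(1+t^2)$ and $\mathbb Ef(Z)<\alpha$.

With $Q(c,t)=\sum_i\mathbf 1[c\in I_i]\,q_i(t)$, we require

$$Q(c/\lambda,t)+\mathbf 1[c=t]\le f(t)\qquad\text{for all }\lambda\in[1-\nu,1]. \tag{4}$$

The test is *one-sided* if (4) is required for all $c\ge t$, and *two-sided* if it is required for all real $c,t$.

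Let $\xi_r$ denote the largest zero of $He_r$.

**Lemma 2.3.** *The following tests exist:*

(i) *a one-sided $0.4$-test of degree $2$;*

(ii) *a one-sided $\alpha$-test of degree $2r-1$, for every $r\ge2$ and $\alpha\in(\bar\Phi(\xi_r),1)$;*

(iii) *a two-sided $0.7$-test of degree $2$.*

*Proof.* For (i) and (ii), take one interval $(-\infty,\theta]$ with $\theta>0$, one polynomial $q$, and

$$f(t)=(1+q(t))_+\mathbf 1[t\le\theta]+\mathbf 1[t>(1-\nu)\theta].$$

Let $c\ge t$. If $c\le\lambda\theta$, then $t\le\theta$ and the left side of (4) is at most $1+q(t)$. If $c>\lambda\theta$, it equals $\mathbf 1[c=t]\le\mathbf 1[t>(1-\nu)\theta]$. So (4) holds. As $\nu\to0$, the mean of $f(Z)$ tends to

$$\bar\Phi(\theta)+\mathbb E\big[(1+q(Z))_+\mathbf 1[Z\le\theta]\big]. \tag{5}$$

Below we use the antiderivatives $-\varphi$ of $t\varphi$ and $-t\varphi$ of $(t^2-1)\varphi$.

(i) Take $\theta=2/5$ and $q(t)=\frac83(t^2-1)+6t$. Then $1+q(t)=\frac83(t-\frac14)(t+\frac52)$, and (5) equals

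$$\bar\Phi(\tfrac14)+\bar\Phi(\tfrac52)+\tfrac{20}3\varphi(\tfrac14)-\tfrac{106}{15}\varphi(\tfrac25)+\tfrac23\varphi(\tfrac52)=0.3945\ldots<0.4 .$$

(ii) Take $\theta=\xi_r$ and $q(t)=M\,He_r(t)^2/(t-\xi_r)$ with $M>0$. This is a classical polynomial from the theory of Gauss quadrature [16]. It has mean zero because $He_r$ is orthogonal to polynomials of lower degree. On $(-\infty,\xi_r]$ it is negative apart from finitely many zeros. Thus $f$ is bounded, and (5) tends to $\bar\Phi(\xi_r)$ as $M\to\infty$ by dominated convergence.

(iii) Assign the polynomials $t/2$, $\frac35(t^2-1)$ and $-t/2$ to the intervals $(-\infty,-\frac23)$, $[-\frac23,\frac23]$ and $(\frac23,\infty)$, respectively. Put

$$\mu_\pm(t)=\max\{|t|/2,\ \pm\tfrac35(t^2-1)\}.$$

Then $Q(c/\lambda,t)\le\mu_+(t)$ for every $c$. Also $Q(t/\lambda,t)=-\mu_-(t)$, unless $2\lambda/3<|t|\le2/3$. In that case $Q(t/\lambda,t)=-|t|/2\le-\mu_-(t)+\nu$, because $\frac35(1-t^2)-t/2$ vanishes at $2/3$ and is $1.3$-Lipschitz on $[0,2/3]$. Hence (4) holds with $f=\max\{\mu_+,1-\mu_-\}+\nu$.

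On the ranges $|t|\in[0,\frac23]$, $[\frac23,1]$, $[1,\frac32]$ and $[\frac32,\infty)$, the function $1+\nu-f$ equals

$$\tfrac35(1-t^2),\qquad |t|/2,\qquad 1-|t|/2,\qquad 1-\tfrac35(t^2-1),$$

respectively. Its Gaussian mean is

$$2\bar\Phi(1)-2\varphi(1)+\tfrac95\varphi(\tfrac23)-\tfrac45\varphi(\tfrac32)=0.3047\ldots$$

Taking $\nu=0.004$ gives $\mathbb Ef(Z)<0.7$. $\square$

## 3 Construction of the weighted ℓ₁-algorithm

The algorithm keeps sets $W\subseteq[n]$ that are intended to contain most zeros of a sparse point. For each such set it solves

$$\min\Big\{\sum_{j\in W}|x_j|:\ x\in X\Big\}. \tag{6}$$

From the solution it generates a bounded number of trial points, and each trial point proposes a smaller set $W$.

Fix an $\alpha$-test, one-sided if $X=P$ and two-sided if $X=\mathcal E$. Write $q_i=\sum_{l=1}^Lq_{il}He_l$. These coefficients are not all zero, since otherwise (4) would give $f\ge1$. Set

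$$\Delta=\frac{\alpha-\mathbb Ef(Z)}2,\qquad \gamma=\min\Big\{1,\frac{\Delta}{\sum_{i,l}|q_{il}|}\Big\},\qquad s=\Big\lceil\frac{16\,L!}{\gamma^2}\Big\rceil,\qquad \kappa=\frac1{2s},$$

$$\beta=\frac{\alpha^4}{4096},\qquad \zeta=\frac{\alpha\beta}4,\qquad \omega=\frac{\zeta^2}{144},\qquad N=\lceil1/\beta\rceil .$$

Choose positive integers $i_0,k_0$ with $(1-\nu)^{i_0}\le\alpha^2/64$ and $(1-\kappa^2/2)^{k_0}\le\omega^2$. All these constants depend only on $\alpha$ and the test.

**Scales.** For $x\in\mathcal E$, sort the numbers $|x_j|$. Let $\tau$ range over the nonzero ones whose position is a multiple of $\lceil\alpha n/2\rceil$. Let $\mathcal R(x)$ consist of the numbers $(8/\alpha)(1-\nu)^i\tau$ with $0\le i\le i_0$. Then $|\mathcal R(x)|\le2(i_0+1)/\alpha$.

**Directions.** For $T\subseteq[n]$ and $1\le l\le L$, take the first $\min\{s,\operatorname{rank}H_l(T)\}$ left singular vectors of $H_l(T)$. Reshape them as $d\times d^{\lceil l/2\rceil-1}$ matrices $U_i$, and form $M_l(T)=\sum_iU_iU_i^T$. This matrix has trace at most $s$. From an orthonormal eigenbasis, keep the vectors with eigenvalue at least $1/(2s)$. Let $Y(T)$ contain these vectors and their negatives, for all $l$. Then $|Y(T)|\le4Ls^2$.

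**Trial points.** Let $\mathcal N(x)$ consist of $x$ and all points

$$x-\kappa\hat\rho\,Gy,\qquad \hat\rho\in\mathcal R(x),\quad 1\le i\le p,\quad y\in Y(\{j:x_j/\hat\rho\in I_i\}).$$

They belong to $\mathcal E$ but need not be nonnegative. Let $\mathcal N^k(x)$ be the set reached by $k$ applications of $\mathcal N$.

**Algorithm 3.1.**

- Initialization. Set $\mathcal W_0=\{[n]\}$ and $\mathcal L=\emptyset$. Perform Steps 1 and 2 for $k=0,\dots,N-1$.
- Step 1. For each $W\in\mathcal W_k$, compute any solution $\hat x^W$ of (6) and add it to $\mathcal L$.
- Step 2. Let $\mathcal W_{k+1}$ consist of the sets

$$W'=\{j\in W:\ |x'_j|\le\tfrac12|\hat x^W_j|\},\qquad W\in\mathcal W_k,\quad x'\in\mathcal N^{k_0}(\hat x^W). \tag{7}$$

- Output. Return $\mathcal L$ and its sparsest members.

With $\Lambda=1+8pLs^2(i_0+1)/\alpha$, we have $|\mathcal N(x)|\le\Lambda$. The algorithm therefore solves at most $\Lambda^{k_0N}$ linear programs. It also performs a bounded number of sorts and spectral decompositions. The matrices $H_l(T)$ have at most $d^L$ entries, which is at most $n^2$ in every case of Theorem 4.6. We work with real arithmetic and treat linear programming and spectral decomposition as exact subroutines. The remaining work is polynomial in $n$, with a degree independent of $\alpha$ in those cases.

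## 4 Guaranteed performance

### 4.1 A deterministic guarantee

The following assumption has parameters $L$ and $\varepsilon\in(0,1)$. It does not involve $b$.

**Assumption 4.1.**

(a) For every unit vector $v\in\mathbb R^d$, the vector $u=Gv$ satisfies

$$\sup_t\Big|\frac{|\{j:u_j\le t\}|}n-\Phi(t)\Big|\le\varepsilon,\qquad \Big|\frac{\|u\|_2^2}n-1\Big|\le\varepsilon .$$

(b) For all $T\subseteq[n]$, $1\le l\le L$ and $i\ge1$, we have $\sigma_i(H_l(T))\le\sqrt{l!/i}+\varepsilon$.

Part (a) says that the entries of every null vector look normal. Part (b) says that selecting rows can distort moments in only a few directions.

**Theorem 4.2.** *Fix an $\alpha$-test of degree $L$, one-sided if $X=P$ and two-sided if $X=\mathcal E$. There is $\varepsilon_0>0$, depending only on $\alpha$ and the test, with the following property. If Assumption 4.1 holds with $\varepsilon\le\varepsilon_0$, then for every $b$ with $X\neq\emptyset$, the list $\mathcal L$ contains every $x^*\in X$ with $\|x^*\|_0\le(1-\alpha)n$. If such a point exists, the sparsest members of $\mathcal L$ are exactly the sparsest points of $X$.*

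*If $X=P$ is strictly regular, then $\mathcal L$ contains a sparsest point even without Assumption 4.1.*

We first choose $\varepsilon_0$. If probability laws converge to the standard normal law weakly and in second moment, their integrals of $f$ converge to $\mathbb Ef(Z)$. This holds because $f$ is continuous almost everywhere and has at most quadratic growth. Hence there is $\varepsilon_1>0$, independent of $n$ and $d$, such that Assumption 4.1(a) with $\varepsilon\le\varepsilon_1$ implies

$$\frac1n\sum_jf(u_j)\le\mathbb Ef(Z)+\Delta=\alpha-\Delta . \tag{8}$$

Put $\varepsilon_0=\min\{\varepsilon_1,\gamma/4,\zeta/4\}$, so that $\varepsilon_0\le\alpha/16$. Since $2\varphi(0)<0.8$, part (a) also gives

$$\|u\|_2^2\le2n,\qquad |\{j:|u_j|\le t\}|\le(0.8t+2\varepsilon)n,\qquad |\{j:|u_j|\le\alpha/8\}|\le\alpha n/4 . \tag{9}$$

In the next three lemmas, Assumption 4.1 holds with $\varepsilon\le\varepsilon_0$. We fix $x^*\in X$ whose zero set $R=\{j:x^*_j=0\}$ has at least $\alpha n$ elements.

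**Lemma 4.3.** *Let $x=x^*+\rho Gv$ with $\rho>0$ and $\|v\|_2=1$. There are $\hat\rho\in\mathcal R(x)\cap[(1-\nu)\rho,\rho]$, $i\le p$ and $1\le l\le L$ such that $T=\{j:x_j/\hat\rho\in I_i\}$ satisfies*

$$|\langle H_l(T),v^{\otimes l}\rangle|\ge\gamma . \tag{10}$$

*Proof.* Put $u=Gv$. By (9), at most $\alpha n/4$ indices have $|u_j|\le\alpha/8$, and at most $\alpha^2n/32$ have $|u_j|>8/\alpha$. On $R$ we have $x_j=\rho u_j$. Thus at least $\lceil\alpha n/2\rceil$ of the numbers $|x_j|$ lie in $[\alpha\rho/8,\,8\rho/\alpha]$.

The numbers in this range are consecutive in sorted order, so one of them is a value $\tau$ used in $\mathcal R(x)$. It satisfies $\rho\le8\tau/\alpha\le64\rho/\alpha^2$. Let $\hat\rho$ be the first term of the sequence $(8\tau/\alpha)(1-\nu)^i$ that is at most $\rho$. Then $\hat\rho\in\mathcal R(x)$ and $\hat\rho\ge(1-\nu)\rho$.

Apply (4) with $t=u_j$, $c=x_j/\rho=u_j+x_j^*/\rho$ and $\lambda=\hat\rho/\rho$. Here $c=t$ exactly when $j\in R$, and $c\ge t$ in the one-sided case. Put $T_i=\{j:x_j/\hat\rho\in I_i\}$. Averaging over $j$ and using (8), we obtain

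$$\sum_{i,l}q_{il}\langle H_l(T_i),v^{\otimes l}\rangle+\frac{|R|}n\le\alpha-\Delta .$$

The sum is therefore at most $-\Delta$, which implies (10) for some $i$ and $l$. $\square$

**Lemma 4.4.** *For every $x\in\mathcal E$, some $x'\in\mathcal N^{k_0}(x)$ satisfies $\operatorname{dist}(x',x^*)\le\omega\operatorname{dist}(x,x^*)$.*

*Proof.* It suffices to show that one application of $\mathcal N$ can multiply the squared distance by at most $1-\kappa^2/2$. If $x=x^*$, use $x\in\mathcal N(x)$. Otherwise take $\rho,v,\hat\rho,T,l$ as in Lemma 4.3, and put $a=\lceil l/2\rceil$.

By Assumption 4.1(b), $\sigma_1(H_l(T))\le2\sqrt{L!}$ and $\sigma_{s+1}(H_l(T))\le\gamma/2$. Splitting the singular value decomposition after $s$ terms, we get from (10)

$$\gamma\le2\sqrt{L!}\,\Big(\sum_i\langle U_i,v^{\otimes a}\rangle^2\Big)^{1/2}+\frac\gamma2 .$$

Since $\|U_i^Tv\|_2\ge|\langle U_i,v^{\otimes a}\rangle|$, it follows that

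$$v^TM_l(T)v\ge\frac{\gamma^2}{16\,L!}\ge\frac1s .$$

Eigenvalues below $1/(2s)$ contribute at most $1/(2s)$ to this quadratic form. The other eigenvalues sum to at most $s$. So some retained eigenvector $y$ has $(y^Tv)^2\ge1/(2s^2)$. After choosing its sign, we have $y\in Y(T)$ and $y^Tv\ge\kappa$.

The point $x-\kappa\hat\rho Gy$ belongs to $\mathcal N(x)$. As $\rho/2\le\hat\rho\le\rho$, its squared distance from $x^*$ is

$$\|\rho v-\kappa\hat\rho y\|_2^2\le\rho^2-2\kappa^2\rho\hat\rho+\kappa^2\hat\rho^2\le(1-\kappa^2/2)\rho^2 .\qquad\square$$

The last lemma shows that a failed weighted problem lets us discard many indices while losing very few zeros of $x^*$.

**Lemma 4.5.** *Suppose that $|W\cap R|\ge\alpha n/2$ and that the computed solution $\hat x$ of (6) differs from $x^*$. Then one of the sets $W'$ generated from $W$ in (7) satisfies*

$$|W'|\le|W|-\beta n,\qquad |W'\cap R|\ge|W\cap R|-\zeta n .$$

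*Proof.* Write $\hat x=x^*+\rho u$ with $\rho>0$, $u=Gv$ and $\|v\|_2=1$. By (9), at least $\alpha n/4$ indices of $W\cap R$ have $|u_j|>\alpha/8$. Hence

$$\sum_{j\in W\cap R}(|\hat x_j|-|x_j^*|)=\rho\sum_{j\in W\cap R}|u_j|\ge\frac{\rho\alpha^2n}{32}.$$

Let $J=\{j\in W:|x_j^*|>|\hat x_j|\}$. Optimality gives $\sum_{j\in W}(|\hat x_j|-|x^*_j|)\le0$, and therefore

$$\frac{\rho\alpha^2n}{32}\le\sum_{j\in J}(|x^*_j|-|\hat x_j|)\le\rho\sum_{j\in J}|u_j|\le\rho\sqrt{2n|J|}.$$

Thus $|J|\ge2\beta n$.

By Lemma 4.4, there is $x'=x^*+\rho h\in\mathcal N^{k_0}(\hat x)$ with $\|h\|_2^2\le2\omega^2n$. Call $j$ *exceptional* if $|h_j|>|u_j|/4$. Such an index has $|u_j|\le4\sqrt\omega$ or $|h_j|>\sqrt\omega$. By (9), the number of exceptional indices is at most

$$(3.2\sqrt\omega+2\varepsilon+2\omega)n\le(6\sqrt\omega+2\varepsilon)n\le\zeta n .$$

Let $W'$ be the set defined by $x'$. If $j\in W\cap R$ is not exceptional, then $|x'_j|=\rho|h_j|\le|\hat x_j|/4$, so $j\in W'$.

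If $j\in J$, then $\rho|u_j|\le|x^*_j|+|\hat x_j|<2|x^*_j|$. If this index is not exceptional, then

$$|x'_j|\ge|x^*_j|-\tfrac14\rho|u_j|>\tfrac12|x^*_j|>\tfrac12|\hat x_j|,$$

so $j\notin W'$. Both assertions follow because $\zeta\le\beta$. $\square$

*Proof of Theorem 4.2.* Suppose that $x^*\notin\mathcal L$, and start from $W_0=[n]$. Since $N\le2/\beta$, we have $N\zeta\le\alpha/2$. Lemma 4.5 therefore produces, inductively, sets $W_k\in\mathcal W_k$ for $k\le N$ with

$$|W_k|\le(1-k\beta)n,\qquad |W_k\cap R|\ge(\alpha-k\zeta)n\ge\alpha n/2 .$$

At $k=N$ the first bound gives $|W_N|\le0$, contradicting the second. Hence $x^*\in\mathcal L$. The statement about all sparsest points follows from $\mathcal L\subseteq X$.

Finally, the first problem solved has the all-ones weight. If $P$ is strictly regular, its solution is a sparsest point by Lemma 2.1. $\square$

### 4.2 Guarantee for Gaussian matrices

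Let $A$ have independent standard normal entries, so that $\ker A$ is uniformly distributed. We choose its basis as follows. Let $V$ be an orthonormal basis matrix of $\ker A$. Independently draw a Haar orthogonal $d\times d$ matrix $O$ and a standard Gaussian $n\times d$ matrix $\Gamma$, and set

$$G=VO(\Gamma^T\Gamma)^{1/2}. \tag{11}$$

The matrix $VO$ is a uniformly distributed orthonormal frame, independent of $\Gamma$. By the polar decomposition of a Gaussian matrix, $G$ has independent standard normal entries. This choice is made once and serves every $b$.

**Theorem 4.6.** *Fix $\eta\in(0,1)$, let $A$ be Gaussian, and let $G$ be given by (11). Run Algorithm 3.1 with the corresponding test from Lemma 2.3. Each statement below holds with probability at least $1-\eta$, simultaneously for all $b$ with $X\ne\emptyset$.*

(i) *If $n\ge Kd$, then $\mathcal L$ contains every point of $P$ with at most $0.6n$ nonzero entries.*

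(ii) *Fix $r\ge2$ and $\alpha\in(\bar\Phi(\xi_r),1)$. If $n\ge Kd^r\log(2d)$, then $\mathcal L$ contains every point of $P$ with at most $(1-\alpha)n$ nonzero entries.*

(iii) *If $n\ge Kd$ and $X=\mathcal E$, then $\mathcal L$ contains every solution of $Ax=b$ with at most $0.3n$ nonzero entries.*

*The constant $K$ depends only on $\eta$ and, in (ii), on $r$ and $\alpha$.*

The proof uses the following matrix inequality.

**Lemma 4.7** [18]. *Let $S_1,\dots,S_n$ be independent centered $d_1\times d_2$ random matrices, with sum $S$. Put $\vartheta=\max\{\|\mathbb ESS^T\|,\|\mathbb ES^TS\|\}$. For an absolute constant $C$,*

$$\mathbb E\|S\|\le C\sqrt{\vartheta\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_j\|S_j\|^2\big)^{1/2}.$$

*Proof of Theorem 4.6.* By Theorem 4.2, it suffices to verify Assumption 4.1 with $\varepsilon=\varepsilon_0$. We show that each error in that assumption has expectation tending to zero as $K\to\infty$, uniformly in the permitted $n$ and $d$. Markov's inequality and a union bound then finish the proof.

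Affine halfspaces in $\mathbb R^d$ have VC dimension $d+1$. The VC inequality bounds the expected supremum of the first error in part (a) by $C\sqrt{d/n}$. For $n\ge d$ we also have

$$\mathbb E\|G^TG/n-I\|\le C\sqrt{d/n}. \tag{12}$$

Both estimates are in [19], and they settle part (a).

For part (b), define

$$D_l=\sup_{\|B\|_*\le1}\Big|\frac1n\sum_j\langle B,\Psi_l(g_j)\rangle_+-\mathbb E\langle B,\Psi_l(g)\rangle_+\Big| .$$

Given $T$ and $i\le\operatorname{rank}H_l(T)$, let $B$ be the average of the outer products of the first $i$ pairs of singular vectors of $H_l(T)$. Then $\|B\|_*=1$ and $\|B\|_F=i^{-1/2}$. By (3),

$$\sigma_i(H_l(T))\le\langle B,H_l(T)\rangle\le\frac1n\sum_{j=1}^n\langle B,\Psi_l(g_j)\rangle_+\le\sqrt{l!/i}+D_l .$$

Thus the single variable $D_l$ controls all subsets $T$.

Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle for $t\mapsto t_+$ [13], followed by desymmetrization of the centered summands, give

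$$\mathbb ED_l\le4\,\mathbb E\Big\|\frac1n\sum_j\epsilon_j\Psi_l(g_j)\Big\|\le8\,\mathbb E\|H_l([n])\| .$$

For $l=1$ the last expectation is at most $\sqrt{d/n}$. For $l=2$ it is bounded by (12). This proves (i) and (iii).

For (ii), let $l\le2r-1$. Each side of the matrix $\Psi_l$ has length at most $d^r$. For a unit vector $z$ and coordinate vectors $e_k$, (3) gives

$$z^T\,\mathbb E[\Psi_l\Psi_l^T]\,z=\sum_k\mathbb E\langle ze_k^T,\Psi_l\rangle^2\le l!\,d^r .$$

The same bound holds for $\mathbb E[\Psi_l^T\Psi_l]$. The norm bound in Section 2.1 and the inequality $\mathbb P(\|g\|_2>\sqrt d+t)\le e^{-t^2/2}$ give

$$\big(\mathbb E\max_j\|\Psi_l(g_j)\|^2\big)^{1/2}\le C_r(d+\log n)^r .$$

Lemma 4.7 now yields

$$\mathbb E\|H_l([n])\|\le C_r'\left(\sqrt{\frac{d^r\log(2d)}n}+\frac{(d+\log n)^r\log(2d)}n\right).$$

When $n\ge Kd^r\log(2d)$, the bracket is at most $K^{-1/2}+2^r\big(K^{-1}+(\log 2n)^{r+1}/n\big)$. This tends to zero uniformly as $K\to\infty$, because $n\ge K\log2$. $\square$

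**Remark 4.8.** We have $\xi_2=1$ and $\bar\Phi(1)<0.16$, which gives the second row of the table in Section 1. In general, $He_r(t)=t^r-\binom r2t^{r-2}+\cdots$. Its zeros are symmetric about the origin and their squares sum to $r(r-1)$. Hence $\xi_r^2\ge r-1$ and $\bar\Phi(\xi_r)<e^{-(r-1)/2}$. This gives the third row.

## 5 Instances beyond the reach of a fixed weight

The matrices covered by Theorem 4.6(i) admit right-hand sides with several sparsest points. They also admit right-hand sides that defeat any given weight. (We may take $\varepsilon_0<1/30$ in that theorem.)

**Proposition 5.1.** *Suppose that Assumption 4.1(a) holds with $\varepsilon<1/30$.*

(i) *For some $b$, the set $P$ has exactly two sparsest points, each with $\lfloor0.6n\rfloor$ nonzero entries.*

(ii) *For every $w\in\mathbb R^n_+$ there is $b$ such that $P$ has a unique sparsest point, with $\lfloor0.6n\rfloor$ nonzero entries, while $\min\{w^Tx:x\in P\}$ has a solution that is not sparsest.*

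*Proof.* By Assumption 4.1(a), a nonzero null vector has at most $2\varepsilon n$ zero entries, and at least $(1/2-\varepsilon)n$ entries of each sign. The same assumption forces $1\le2\varepsilon n$, since an empirical distribution function has a jump of size at least $1/n$.

Put $n_1=\lceil0.4n\rceil$. Let $n_2=n_1$ in (i), and $n_2=n_1-1$ in (ii). Choose $0\ne h\in\ker A$, with $w^Th\le0$ in (ii). Choose $R_1\subseteq\{j:h_j>0\}$ and $R_2\subseteq\{j:h_j<0\}$ of sizes $n_1$ and $n_2$. Let $y$ be the indicator vector of the remaining indices, and set

$$x^1=(-h)_++y,\qquad x^2=h_++y=x^1+h,\qquad b=Ax^1 .$$

Both points lie in $P$, and their zero sets are exactly $R_1$ and $R_2$.

Any other point of $P$ shares at most $2\varepsilon n$ zeros with each of them. Its number of zeros is therefore at most

$$n-n_1-n_2+4\varepsilon n\le(0.2+6\varepsilon)n<n_1 .$$

This proves (i). In (ii), it shows that $x^1$ is the unique sparsest point. Since $w^Tx^2\le w^Tx^1$, the weighted problem has a solution other than $x^1$. $\square$

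Take $w$ to be the all-ones vector in (ii). By Lemma 2.1, the resulting set $P$ is not strictly regular. It lies outside the scope of [22, Theorem 4.7] and within the scope of Theorem 4.6(i).

## 6 Conclusions

For nearly square Gaussian matrices, a bounded number of weighted ℓ₁-problems finds all sparsest points of $P$ whenever the optimal value is at most $0.6n$. The guarantee is uniform in $b$, requires neither strict regularity nor uniqueness, and cannot be obtained from one fixed weight. Higher Hermite moments extend it to any fixed fraction of $n$ below one, at the price of a larger ratio $n/d$. The same construction raises the uniform bound without sign constraints from about $0.239n$ to $0.3n$.

These results are theoretical: both $K$ and the number of linear programs are very large. We do not claim that the constants $0.6$ and $0.3$ or the exponent $r$ are optimal. Whether a uniform improvement is possible at every ratio $m/n$ is not settled here.
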